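\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title[Low-Budget Equivariant Design by a Sum of Squares]{Low-Budget Equivariant Design by a Sum of Squares:\\
An Algebraic Proof that Augmented GRR Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider frequency estimation from shuffled messages when any two rows of the local channel have
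$\chi^2$ divergence at most $C$.  Shvets proved that for small $C$ the best permutation-equivariant
channel is augmented generalized randomized response, and that it is unique up to splitting output
symbols.  The existing proofs solve a constrained minimization problem in $d$ variables by compactness
and Lagrange multipliers.  We prove the theorem, with its exact constant and all equality cases, from
one sum-of-squares identity.  The proof uses no limit, derivative, or outside theorem.  Short additional
arguments recover the known optimum at every budget and the ordering of the subset-selection
mechanisms, and extend the fixed-composition bound to all unbiased estimators.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that each of $n$ users passes a symbol from $[d]=\{1,\dots,d\}$ through a common channel $W$,
and that an analyst estimates the input frequencies from the shuffled outputs.  Shvets
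\cite{ShvetsGrowing} measures the privacy cost of $W$ by the largest $\chi^2$ divergence between two
of its rows, and asks which channel is most accurate at a given cost $C$.

The obvious candidate is generalized randomized response (GRR), tuned to have cost $C$.  The main
design theorem of that paper, \cite[Theorem~11.3]{ShvetsGrowing}, gives a different answer for small
$C$.  Each user should run GRR with the fixed ratio $\sqrt{d-1}$ with a suitable probability, and
otherwise send a null symbol.  This is the theorem we reprove.

Its difficulty lies in an inequality for a single column $a$ of the channel.  Compare $a$ with the GRR
column $(h,\ell,\dots,\ell)$ that has the same sum and the same sum of squares.  Then
\[
\sum_i(a_i-\ell)^2=(h-\ell)^2 .
\]
We use this identity twice.  It shows that every $a_i$ is at most $h$, and hence that
$\sum_i(a_i-\ell)^2/a_i\ge(h-\ell)^2/h$.  Once expanded, this says that $a$ costs at least as much as
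the GRR column.  These two steps replace the whole variational argument.

The results fall into two groups.

\subsection*{I. The main theorem}

\noindent
\textbf{(A) Template inequality} (Lemma~\ref{lem:key}).
The cost of a column is at least $d+2\sqrt{d-1}$ times its signal.

\smallskip\noindent
\textbf{(B) Low-budget optimality} (Theorem~\ref{thm:main}).
Averaging (A) over the outputs gives the optimal risk and all optimizers.

\subsection*{II. Consequences of the same computation}

\noindent
\textbf{(C) Removing the restrictions} (Theorem~\ref{thm:all}, Corollary~\ref{cor:all}).
We treat all budgets, channels without symmetry, and all unbiased estimators.

\smallskip\noindent
\textbf{(D) Subset selection} (Proposition~\ref{prop:ss}).
At equal budget, larger subsets have larger risk.

\medskip
\paragraph{Scope and limitations.}
Sections~\ref{sec:model}--\ref{sec:main} contain the entire proof of the main theorem and use nothing
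from the later sections.  We do not revisit the privacy-curve results or the Assouad bound of
\cite{ShvetsGrowing}, on which the design theorem does not depend.

\medskip
\paragraph{Separation from earlier proofs.}
The closest work besides \cite{ShvetsGrowing} is Shvets's later paper \cite{ShvetsRenyi}.  It finds
the optimum at every budget, without symmetry, for all R\'enyi orders in $(1,2]$.  The table compares
the arguments at order two, which is the $\chi^2$ case.

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.17\textwidth}p{0.41\textwidth}p{0.31\textwidth}}
\hline
Work & Treatment of a general column & What is left to optimize\\
\hline
\cite{ShvetsGrowing}, Lemma~11.2 and Theorem~11.3
& A minimizer exists by compactness.  Lagrange multipliers and a root count show that it has two levels.
& The ratio and the multiplicity $s$ of the high level, with separate cases $s<d/2$ and $s\ge d/2$.\\
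\hline
\cite{ShvetsRenyi}, Lemma~4.2 and Corollary~4.5
& The same steps, then a second-order optimality condition to force $s=1$.  Alternatively, an appeal
to the extremal theorem of \cite{BerrySanders}.
& The ratio.\\
\hline
This paper
& The identity above, used twice.
& The ratio, by completing a square.\\
\hline
\end{tabular}
\end{center}

\noindent
Normalized columns, the cost and signal functionals, and the risk formula come from
\cite{ShvetsGrowing}.  The comparison with the GRR column of equal second moment is the order-two case
of \cite[Lemma~4.2]{ShvetsRenyi}, and the row-sum argument in Lemma~\ref{lem:merge} is also from that
paper.  All of these are proved below.  Our contribution is the direct proof of the comparison and the
shorter derivations that follow from it.

\medskip
\paragraph{Relation to classical inequalities.}
Each use of the identity has a classical counterpart.  The bound $a_i\le h$ is the
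Laguerre--Samuelson inequality \cite{Samuelson}.  Bounding $\sum_i1/a_i$ by two moments and an
endpoint is the Gauss--Radau estimate of Bai and Golub \cite{BaiGolub}; see also \cite{Sharma}.
Extremal problems with two prescribed power sums are the subject of C\^{\i}rtoaje's equal variable
method \cite{Cirtoaje}.  Finally, (A) can be rewritten as
\[
\sum_i\frac1{a_i}+\frac{2d\sqrt{d-1}}{\sum_ia_i^2}\ge d+2\sqrt{d-1}
\qquad\Bigl(a_i>0,\ \sum_ia_i=d\Bigr).
\]
We recall this form from the olympiad literature, attributed to Pham Kim Hung and treated by the equal
variable method, although we have not verified the attribution.  We claim no novelty for the
inequality itself.

\section{Model and notation}\label{sec:model}

Throughout, $d\ge3$ and $n\ge1$.  A channel $W$ has rows $W_x=W(\cdot\mid x)$, $x\in[d]$, which are
probability distributions on a finite set $\mathcal Y$.  Its \emph{budget} is
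\[
\chi_\ast(W):=\max_{i\ne j}\chi^2(W_j\,\|\,W_i),
\qquad
\chi^2(Q\,\|\,P):=\sum_y\frac{(Q(y)-P(y))^2}{P(y)},
\]
and is always assumed finite.  We delete outputs that have probability zero in every row.  All
remaining entries are then positive, because the budget is finite.  The channel is \emph{equivariant}
if the permutations $\pi$ of $[d]$ act on $\mathcal Y$ with $W(\pi y\mid\pi x)=W(y\mid x)$.

\subsection*{Templates}

A \emph{template} is a vector $a\in(0,\infty)^d$ with $\sum_ia_i=d$.  Its \emph{signal} $\eta(a)^2$,
where $\eta(a)\ge0$, and its \emph{cost} $c(a)$ are defined by
\begin{align}
d(d-1)\,\eta(a)^2&:=\sum_i(a_i-1)^2=\sum_ia_i^2-d,\label{eq:signal}\\
d(d-1)\,c(a)&:=\sum_{i,j}\frac{(a_j-a_i)^2}{a_i}
=\Bigl(\sum_i\frac1{a_i}\Bigr)\Bigl(\sum_ja_j^2\Bigr)-d^2.\label{eq:cost}
\end{align}
Since $\sum_ia_i^2<d^2$, we have $\eta(a)<1$.  The \emph{null} template $\one=(1,\dots,1)$ has zero
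signal and zero cost.

Let $\mu:=d^{-1}\sum_xW_x$.  Each output $y$ has the template $a(y)$ with entries
$a_x(y):=W(y\mid x)/\mu(y)$.  Put
\[
t(y):=a(y)-\one,\qquad S=S(W):=\E_\mu\,\eta(a)^2 .
\]
Then $S>0$ exactly when $\chi_\ast(W)>0$.  Since $\chi^2(W_j\,\|\,W_i)=\E_\mu[(a_j-a_i)^2/a_i]$, the
mean cost is the average of the $d(d-1)$ pairwise divergences.  These coincide for an equivariant
channel, so
\begin{equation}\label{eq:budget}
\chi_\ast(W)\ge\E_\mu\,c(a),\qquad\text{with equality if $W$ is equivariant.}
\end{equation}

\subsection*{The estimator}

The inputs are deterministic, and $n\theta_x$ of them equal $x$.  We call $\theta$ the
\emph{composition}.  The outputs $Y_1,\dots,Y_n$ are independent, and only their histogram is released.
For $S>0$, the projected inverse estimator of \cite{ShvetsGrowing} is
\[
\widetilde\theta:=\frac{\one}{d}+\frac1{ndS}\sum_{m=1}^nt(Y_m).
\]

\subsection*{Randomized response}

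\begin{definition}
Let $\lambda>1$ and $0<p\le1$.  \emph{GRR} with ratio $\lambda$ reports its input with probability
$\lambda/(\lambda+d-1)$ and each other symbol with probability $1/(\lambda+d-1)$.
\emph{Augmented GRR}, written $G_{p,\lambda}$, runs GRR with probability $p$ and otherwise reports an
extra null symbol.  A \emph{refinement} of a channel splits each output into finitely many symbols, in
proportions that do not depend on the input.
\end{definition}

For $0\le\eta<1$ set
\begin{equation}\label{eq:b}
h:=1+(d-1)\eta,\qquad \ell:=1-\eta,\qquad \lambda:=h/\ell,\qquad b_\eta:=(h,\ell,\dots,\ell).
\end{equation}
Then $b_\eta$ is a template with signal $\eta^2$, and $\eta=(\lambda-1)/(\lambda+d-1)$.  The channel
$G_{p,\lambda}$ is equivariant.  Its templates are the $d$ permutations of $b_\eta$, each of
$\mu$-mass $p/d$, and the null template, of mass $1-p$.

Using $h-\ell=d\eta$ and $d=h+(d-1)\ell$ in the double sum of \eqref{eq:cost}, we get
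\begin{equation}\label{eq:kappa}
c(b_\eta)=\eta^2\kappa(\eta),
\qquad
\kappa(\eta):=\frac dh+\frac d\ell=d+\lambda+\frac{d-1}{\lambda}
=K+\frac{(\lambda-\lambda_\ast)^2}{\lambda},
\end{equation}
where
\[
\lambda_\ast:=\sqrt{d-1}>1,\qquad K:=d+2\sqrt{d-1}.
\]
Let $\eta_\ast\in(0,1)$ be the value of $\eta$ that corresponds to $\lambda_\ast$, and put
\[
a_\ast:=b_{\eta_\ast}=\frac{d\,(\lambda_\ast,1,\dots,1)}{\lambda_\ast+d-1},
\qquad
C_\ast(d):=c(a_\ast)=K\eta_\ast^2=\Bigl(1-\frac1{\sqrt{d-1}}\Bigr)^2 .
\]

\begin{lemma}[Recognizing augmented GRR]\label{lem:merge}
Let $0<\eta<1$, with $\lambda$ as in \eqref{eq:b}.  A channel refines $G_{p,\lambda}$ if and only if
its non-null templates are permutations of $b_\eta$ and have total $\mu$-mass $p$.  In that case
$S=p\eta^2$ and $\chi_\ast=p\,c(b_\eta)$.
\end{lemma}

\begin{proof}
Refinement changes neither the $\mu$-law of the template nor the pairwise divergences.  This gives the
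``only if'' part and, by \eqref{eq:budget}, the two formulas.  Conversely, let $w_i$ be the mass of the
non-null templates whose large entry is in position $i$.  Row $i$ sums to one, so
$1=(1-p)+p\ell+(h-\ell)w_i$, that is, $w_i=p/d$.  Outputs with equal templates have proportional
columns, and merging them yields $G_{p,\lambda}$.
\end{proof}

\section{The template inequality}\label{sec:key}

The next lemma is the main step.

\begin{lemma}[Cost versus signal]\label{lem:key}
Let $a$ be a template and $\eta=\eta(a)$.  Then
\[
c(a)\ \ge\ \eta^2\kappa(\eta)\ \ge\ K\eta^2 .
\]
The first inequality is an equality exactly when $a$ is a permutation of $b_\eta$.  Both are equalities
exactly when $a$ is null or a permutation of $a_\ast$.
\end{lemma}

\begin{proof}
Let $b=b_\eta=(h,\ell,\dots,\ell)$.  By \eqref{eq:signal}, the templates $a$ and $b$ have the same
sum of squares.  They also have the same sum, so
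\begin{equation}\label{eq:identity}
\sum_i(a_i-\ell)^2=\sum_i(b_i-\ell)^2=(h-\ell)^2 .
\end{equation}
In particular $a_i\le h$ for every $i$.  Using \eqref{eq:identity} again,
\begin{equation}\label{eq:compare}
\sum_i\frac{(a_i-\ell)^2}{a_i}\ \ge\ \sum_i\frac{(a_i-\ell)^2}{h}
=\frac{(h-\ell)^2}{h}=\sum_i\frac{(b_i-\ell)^2}{b_i}.
\end{equation}
The left side equals $d-2d\ell+\ell^2\sum_i1/a_i$, and the right side is the same expression in $b$.
As $\ell>0$, this says that $\sum_i1/a_i\ge\sum_i1/b_i$.  By \eqref{eq:cost} and \eqref{eq:kappa},
\[
c(a)\ge c(b)=\eta^2\kappa(\eta)\ge K\eta^2 .
\]

Equality in \eqref{eq:compare} means that each $a_i$ is $\ell$ or $h$.  By \eqref{eq:identity}, this
happens exactly when $a$ is a permutation of $b$.  By \eqref{eq:kappa}, the last inequality is an
equality exactly when $\eta=0$ or $\lambda=\lambda_\ast$.
\end{proof}

\section{Low-budget optimality of augmented GRR}\label{sec:main}

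It remains to express the risk through $S$ and to average Lemma~\ref{lem:key}.

\begin{proposition}[Exact risk]\label{prop:risk}
If $W$ is equivariant and $S>0$, then $\widetilde\theta$ is unbiased, and for every composition $\theta$
\[
\E_\theta\|\widetilde\theta-\theta\|_2^2=\frac{d-1}{nd}\Bigl(\frac1S-1\Bigr).
\]
\end{proposition}

\begin{proof}
Write $\E_x$ for expectation under $W_x$.  By equivariance, $\E_x\|t\|_2^2$ and $\E_xt_x$ do not depend
on $x$, so each equals its average over $x$.  Since $\sum_xa_xt_x=\|t\|_2^2$, this gives
\[
\E_x\|t\|_2^2=\E_\mu\|t\|_2^2=d(d-1)S,
\qquad
\E_xt_x=\frac1d\,\E_\mu\|t\|_2^2=(d-1)S .
\]
The other $d-1$ coordinates of $\E_xt$ are equal by equivariance, and all $d$ coordinates sum to zero.
Hence $\E_xt=S(de_x-\one)$, where $e_x$ is the $x$th unit vector, and $\widetilde\theta$ is unbiased.
Moreover, $\E_x\|t-\E_xt\|_2^2=d(d-1)(S-S^2)$.  Add this over the $n$ independent users and divide by
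$(ndS)^2$.
\end{proof}

\begin{theorem}[{Shvets \cite[Theorem~11.3]{ShvetsGrowing}}]\label{thm:main}
Let $d\ge3$ and $0<C\le C_\ast(d)$.  Every equivariant channel with finite output alphabet and budget
$C$ satisfies, at every composition $\theta$,
\[
\E_\theta\|\widetilde\theta-\theta\|_2^2\ \ge\
\frac{d-1}{nd}\Bigl(\frac{d+2\sqrt{d-1}}{C}-1\Bigr).
\]
The channel $G_{p,\lambda_\ast}$ with $p=C/C_\ast(d)$ has budget $C$ and attains the bound.  Equality
holds if and only if every non-null template is a permutation of $a_\ast$, or equivalently, if and only
if the channel is a refinement of this $G_{p,\lambda_\ast}$.
\end{theorem}

\begin{proof}
By \eqref{eq:budget} and Lemma~\ref{lem:key},
\[
C=\E_\mu\,c(a)\ \ge\ K\,\E_\mu\,\eta(a)^2=KS,
\]
and Proposition~\ref{prop:risk} turns this into the stated bound.  Every output has positive
$\mu$-mass, so equality holds exactly when each template is null or a permutation of $a_\ast$.  By
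Lemma~\ref{lem:merge}, the channels of positive budget with this property are the refinements of the
channels $G_{p,\lambda_\ast}$, and their budget is $p\,C_\ast(d)$.  This equals $C$ exactly when
$p=C/C_\ast(d)$, which lies in $(0,1]$.
\end{proof}

The equality case is phrased in \cite{ShvetsGrowing} in terms of orbits of outputs.  It is the same
condition, because the templates within an orbit are permutations of one another.

\section{All budgets, all channels, and all unbiased estimators}\label{sec:all}

The function $\kappa(\eta)=d/(1+(d-1)\eta)+d/(1-\eta)$ is strictly convex on $[0,1)$ and has its
minimum at $\eta_\ast$.  Thus $\kappa'>0$ on $(\eta_\ast,1)$, and
\[
F(S):=S\,\kappa\bigl(\max\{\sqrt S,\eta_\ast\}\bigr)
\]
is an increasing bijection from $[0,1)$ onto $[0,\infty)$.  The next statement is the finite-output,
order-two case of \cite[Theorem~4.4]{ShvetsRenyi}, and it contains the frontier of
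\cite[Theorem~10.2(iii)]{ShvetsGrowing}.  Convexity of $\kappa$ is also used in \cite{ShvetsRenyi}.
Here one tangent line to $\kappa$ replaces the construction of a concave envelope.

\begin{theorem}[The full frontier]\label{thm:all}
Every channel with $S>0$ satisfies $\chi_\ast(W)\ge F(S)$.  If $S\le\eta_\ast^2$, equality holds
exactly for the refinements of $G_{p,\lambda_\ast}$ with $p=S/\eta_\ast^2$.  If $S>\eta_\ast^2$, it
holds exactly for the refinements of GRR with $\eta=\sqrt S$.
\end{theorem}

\begin{proof}
Write $\eta=\eta(a(y))$.  By \eqref{eq:budget} and Lemma~\ref{lem:key},
$\chi_\ast(W)\ge\E_\mu[\eta^2\kappa(\eta)]\ge KS$.  If $S\le\eta_\ast^2$, then $F(S)=KS$, and
Lemmas~\ref{lem:key} and~\ref{lem:merge} give the equality case.

Otherwise let $\eta_0:=\sqrt S>\eta_\ast$.  Since $\kappa$ lies above its tangent at $\eta_0$,
\[
\E_\mu[\eta^2\kappa(\eta)]\ \ge\
S\kappa(\eta_0)+\kappa'(\eta_0)\bigl(\E_\mu\eta^3-(\E_\mu\eta^2)^{3/2}\bigr)\ \ge\ F(S).
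\]
The last step is Jensen's inequality, and it is strict unless $\eta\equiv\eta_0$.  The same two lemmas
again give the equality case.
\end{proof}

For i.i.d.\ inputs, optimality among all unbiased estimators is proved in \cite{ShvetsRenyi}.  The
Cauchy--Schwarz argument behind the Cram\'er--Rao bound gives a fixed-composition version.

\begin{corollary}[Unbiased minimax risk]\label{cor:all}
Let $0<C<\infty$.  Consider all channels with $\chi_\ast(W)\le C$ and all $\R^d$-valued functions
$\widehat\theta$ of the histogram that are unbiased at every composition.  Then
\[
\min_{W,\widehat\theta}\ \max_\theta\ \E_\theta\|\widehat\theta-\theta\|_2^2
=\frac{d-1}{nd}\Bigl(\frac1{F^{-1}(C)}-1\Bigr).
\]
\end{corollary}

\begin{proof}
Draw the inputs independently and uniformly, and let $\Theta$ be their composition.  Put
$U:=\Theta-\one/d$, $V:=\widehat\theta-\one/d$, and $v:=\E\|U\|_2^2=(d-1)/(nd)$.  The outputs are
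i.i.d.\ with law $\mu$, the posterior of the $m$th input is $a(Y_m)/d$, and $\E_\mu t=0$.  Hence
\[
Z:=\E[U\mid Y_1,\dots,Y_n]=\frac1{nd}\sum_mt(Y_m),\qquad \E\|Z\|_2^2=vS .
\]
Unbiasedness says that $\E[V\mid U]=U$.  As $V$ is a function of the outputs,
$v=\E\langle V,U\rangle=\E\langle V,Z\rangle$, and so $v^2\le vS\,\E\|V\|_2^2$.  Thus $S>0$ and
\[
\max_\theta\E_\theta\|\widehat\theta-\theta\|_2^2\ \ge\ \E\|V-U\|_2^2=\E\|V\|_2^2-v\ \ge\
v\Bigl(\frac1S-1\Bigr).
\]
Theorem~\ref{thm:all} gives $S\le F^{-1}(C)$, with equality for a suitable $G_{p,\lambda}$ of budget
$C$.  For that channel, $\widetilde\theta$ attains the bound by Proposition~\ref{prop:risk}.
\end{proof}

\section{Ordering the subset-selection family}\label{sec:ss}

Subset selection with size $s\in\{1,\dots,d-1\}$ and ratio $\lambda>1$ outputs an $s$-element subset
of $[d]$.  Subsets that contain the input are $\lambda$ times as likely as the others.  This channel is
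equivariant.

\begin{proposition}[{Shvets \cite[Theorem~12.1]{ShvetsGrowing}}]\label{prop:ss}
Among subset-selection channels with a common budget $C>0$, the risk of $\widetilde\theta$ is strictly
increasing in $s$.
\end{proposition}

\begin{proof}
Put $u:=\sqrt{(d-s)/s}$.  For some $\sigma\in(0,u)$, every template has $s$ entries $1+\sigma u$ and
$d-s$ entries $1-\sigma/u$.  Equations \eqref{eq:signal}--\eqref{eq:budget} give
\[
S=\frac{\sigma^2}{d-1},\qquad
C=\frac d{d-1}\Bigl(\frac{\sigma^2}{1+\sigma u}+\frac{\sigma^2}{1-\sigma/u}\Bigr).
\]
The last expression is strictly increasing in $\sigma$ and strictly decreasing in $u$.  Raising $s$
lowers $u$, so at fixed $C$ it lowers $\sigma$, and hence $S$.  Apply Proposition~\ref{prop:risk}.
\end{proof}

\section{Discussion}

The proof gives separate reasons for the two features of the optimal channel.  Its columns have the GRR
shape because, at a given signal, that shape has the largest possible top entry and places all of the
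sum \eqref{eq:identity} on it.  Its ratio is $\sqrt{d-1}$ because this minimizes
$\lambda+(d-1)/\lambda$.  The null symbol allows this ratio to be used at any smaller budget.

The bound $a_i\le h$ also replaces the variational step at the other R\'enyi orders treated in
\cite{ShvetsRenyi}.  Let $\eta>0$, let $f'''\le0$ on $(0,\infty)$, and let $q$ be the polynomial of
degree at most two that matches $f(\ell)$, $f'(\ell)$ and $f(h)$.  For $0<z\le h$, the Hermite remainder
formula gives
\[
f(z)-q(z)=\tfrac16f'''(\xi)(z-\ell)^2(z-h)\ge0
\]
for some $\xi>0$.  Hence, with $b=b_\eta$,
\[
\sum_if(a_i)\ge\sum_iq(a_i)=\sum_iq(b_i)=\sum_if(b_i).
\]
If $f'''<0$, the inequality is strict unless $a$ is a permutation of $b$.  The choices $f(z)=z^\alpha$
and $f(z)=z^{1-\alpha}$, for $1<\alpha\le2$, yield \cite[Lemma~4.2]{ShvetsRenyi}.  The third derivative
of $z^\alpha$ changes sign at $\alpha=2$, which is the critical order found in that paper.

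\begin{thebibliography}{9}

\bibitem{BaiGolub}
Z.~Bai and G.~H. Golub,
\emph{Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices},
Ann. Numer. Math. \textbf{4} (1997), 29--38.

\bibitem{BerrySanders}
D.~W. Berry and B.~C. Sanders,
\emph{Bounds on general entropy measures},
J. Phys. A \textbf{36} (2003), 12255--12265.

\bibitem{Cirtoaje}
V.~C\^{\i}rtoaje,
\emph{The equal variable method},
J. Inequal. Pure Appl. Math. \textbf{8} (2007), no.~1, Article~15.

\bibitem{Samuelson}
P.~A. Samuelson,
\emph{How deviant can you be?},
J. Amer. Statist. Assoc. \textbf{63} (1968), 1522--1525.

\bibitem{Sharma}
R.~Sharma,
\emph{Some more inequalities for arithmetic mean, harmonic mean and variance},
J. Math. Inequal. \textbf{2} (2008), 109--114.

\bibitem{ShvetsGrowing}
A.~Shvets,
\emph{Growing alphabets in canonical shuffle experiments: likelihood-ratio laws, estimation bounds,
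and low-budget equivariant design},
arXiv:2603.18080, version dated May 2026.

\bibitem{ShvetsRenyi}
A.~Shvets,
\emph{The critical R\'enyi order for sharp minimax channel design},
arXiv:2603.21197, version dated 24 October 2026.

\end{thebibliography}

\end{document}
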